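# Exact Data Requirements of Contextual Chance-Constrained Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contextual chance constraint must hold conditionally on the observed features. Existing guarantees of this kind restrict how the conditional distribution varies with the features. We drop that restriction and assume only that an optimal policy belongs to a class of $N$ decision rules. For general contextual stochastic programs, we show that the minimax error with $n$ data points is at most $R(\log N/n)$, where $R$ is defined by an optimization problem without features. This bound is asymptotically exact, constant included. For polyhedral programs with finitely many decisions and scenarios, we then determine all possible rates. Unless the program is trivial or cannot be learned, error $\gamma$ requires a dataset of order $\gamma^{-e}\log N$, where

$$e\in\{3,\ 7/3,\ 15/7,\ 31/15,\ \dots\}\cup\{2,\ 1\}.$$

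Every one of these exponents occurs for the feasibility of a program with a single chance constraint. Programs with one chance constraint and distinct deterministic costs can always be learned, and we compute their exact worst-case constant. Learning can become impossible if one adds a second constraint, makes the cost random, or replaces the chance constraint by a CVaR constraint.

**Keywords:** Chance constraints, Contextual optimization, Decision rules, Minimax rates

## 1 Introduction

A system operator who promises 95% reliability should deliver it under tomorrow's weather forecast, and not only on average over the year. Rahimian and Pagnoncelli [18] formalized this requirement as *contextual chance-constrained programming*. They showed that decisions which ignore the features can be infeasible, and they studied how many data points are needed to restore feasibility.

There are two ways to bring features into such a problem. The first estimates the conditional distribution, for instance by giving more weight to similar past observations [5]. This is the route of [18], whose bound for nearest neighbors grows like $\gamma^{-2d_x}$ for accuracy $\gamma$ and $d_x$ features. Other guarantees assume smoothness in the features [20] or a correct regression model of the constraint [17], or they condition on a neighborhood instead of a point [24].

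The second way searches over a class of decision rules. For expected-cost problems, empirical risk minimization (ERM) does this at a statistical price that depends only on the class [2]. For constrained problems ERM has been regarded as unavailable [5, 18]. A rule can be calibrated so that it is feasible on average over the features [12], but conditional validity cannot be certified in a distribution-free way, except trivially [3, 16]. Training objectives that target conditional validity are an active topic for prediction sets [1, 6].

This leaves a basic question. Suppose that the optimal policy is simple, while the conditional distribution may depend on the features in any way. Which programs can then be solved from data, and with how many data points?

Our first contribution is an exact answer (Theorem 1). It covers chance constraints, risk constraints and random objectives, with discrete or continuous decisions. The minimax error is asymptotically $R(\log N/n)$. The function $R$ weighs the loss from not knowing the optimal decision against the information that one observation carries about that decision.

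Our second contribution is the complete list of rates for polyhedral programs (Theorem 2). Apart from the trivial case, $R(r)$ has order $r$, $r^{1/2}$, or

$$r^{(2^k-1)/(2^{k+1}-1)},\qquad k=0,1,2,\dots$$

When the error is the distance to optimality, only the exponents $1/2$, $1/3$ and $0$ remain, and a geometric test tells them apart (Theorem 3).

Our third contribution concerns the model of [18] with finitely many decisions of distinct costs. At reliability level $\epsilon$, about

$$6\,\epsilon^2(1-\epsilon)^2\,\gamma^{-3}\log N$$

data points bring the mean excess of the conditional risk down to $\gamma$, whatever the numbers of features and decisions. The constant 6 cannot be lowered (Theorem 4). Every positive exponent in the list occurs in this model (Theorem 5).

Several of our tools come from other fields. The upper bound in Theorem 1 adapts the information-theoretic analysis of [19] and its minimax form, known as exploration by optimization [9, 14, 15, 23]. The lower bound combines random experts [7], the strong converse of channel coding [22], and the construction behind the impossibility results of [3, 16]. What we add is that, in the presence of features, the two bounds meet. Theorem 3 resembles the classification of finite partial monitoring games [4], although the model and the criterion differ. Lattimore [13] found a partial monitoring game with Rustichini regret $n^{4/7}$, which matches our exponent for $k=2$. We are not aware of an earlier result that identifies the whole sequence or shows that it is exhaustive.

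Section 2 recalls the model, and Section 3 defines the learning problem. Section 4 contains the results and their proofs. Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Logarithms are natural, and KL is the Kullback–Leibler divergence. Norms and distances are $\ell_1$. The set of positive probability vectors in $\mathbb R^N$ is $\Delta_N^\circ$. The constants $c,C>0$ may change between lines and, unless stated otherwise, depend only on the program and the loss. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Background on Contextual Chance-Constrained Programming

Let $X$ be the feature vector and $Y\in\mathcal Y$ the random parameter. Given $X=x$, the problem of [18] is

$$\min_{u\in\mathcal U}\ f(u)\quad\text{s.t.}\quad P\{G(u,Y)\le0\mid X=x\}\ge\epsilon. \tag{C-CCP}$$

We take $\epsilon\in(0,1)$ and set $\delta=1-\epsilon$ and $\sigma^2=\epsilon(1-\epsilon)$. The *risk* of $u$ under a law $p$ on $\mathcal Y$ is $v_u(p)=p\{G(u,Y)>0\}$. If $p_x$ is the law of $Y$ given $X=x$, the constraint reads $v_u(p_x)\le\delta$.

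The problem depends on $x$ only through $p_x$. The same is true with several chance constraints, with risk measures, or with an expected cost, so we treat these models together.

Let $\mathcal P$ be a set of laws known to contain every $p_x$. It may be the set of all laws. Let $\mathcal A\subseteq\mathcal U\times\mathcal P$ be the closure of the set of pairs $(u,p)$ such that $u$ is optimal under $p$, and put $A_u=\{p:(u,p)\in\mathcal A\}$. A *loss* $\ell(a;u,p)\ge0$ measures the error of taking decision $a$ when $(u,p)\in\mathcal A$.

**Assumption 1.** *The spaces $\mathcal U$ and $\mathcal Y$ are compact metric spaces, $\mathcal P$ is weakly closed, $\mathcal A$ is nonempty, and $\ell$ is continuous on $\mathcal U\times\mathcal A$.*

For finite $\mathcal U$ and $\mathcal Y$ we use two losses:

$$\ell_\beta(a;u,p)=(v_a(p)-\delta)_++\beta\,\mathbb 1\{f(a)>f(u)\},\qquad \ell_{\rm opt}(a;u,p)=\operatorname{dist}(p,A_a).$$

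Here $\beta\ge0$, and $\ell_0$ measures infeasibility alone. With several constraints, $\ell_0$ is the largest excess risk. A small $\ell_{\rm opt}$ means that $a$ is optimal under a nearby law.

Continuous versions of (C-CCP) also satisfy Assumption 1, with the indicator in $\ell_\beta$ replaced by $(f(a)-f(u))_+$. It suffices that $f$ and $G$ be continuous and that $p\{G(a,Y)=0\}=0$ for all $a\in\mathcal U$ and $p\in\mathcal P$.

## 3 Learning Decision Rules

Let $\mathcal X$ be any measurable space and $\Pi=\{\pi_1,\dots,\pi_N\}$ a class of measurable rules $\mathcal X\to\mathcal U$. An *instance* is a law $P$ of $(X,Y)$ together with a rule $\pi^*\in\Pi$ such that $(\pi^*(X),p_X)\in\mathcal A$ almost surely.

A method receives $n$ i.i.d. observations $(X^t,Y^t)$ and returns a policy $\hat\pi$. This policy may be randomized and need not belong to $\Pi$. The *minimax error* is

$$\mathsf M(n,N)=\sup_{\mathcal X,\Pi}\ \inf_{\hat\pi}\ \sup_{(P,\pi^*)}\ \mathbb E\,\ell\big(\hat\pi(X);\pi^*(X),p_X\big),$$

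where $X$ is a new feature vector. The positive part in $\ell_\beta$ is inside the expectation, so slack at some features cannot compensate for infeasibility at others.

**Definition 1.** *A prior is a law $\xi$ of a pair $(U,p)\in\mathcal A$ in which $U$ takes finitely many values. Given $(U,p)$, draw $Y$ from $p$. Let $\nu_u$ be the probability that $U=u$, let $m_u$ be the law of $Y$ given $U=u$, and let $\bar m=\sum_u\nu_um_u$. Define*

$$B(\xi)=\min_{a\in\mathcal U}\mathbb E_\xi\,\ell(a;U,p),\qquad I(\xi)=\sum_u\nu_u\,\mathrm{KL}(m_u\|\bar m),$$

*and*

$$R(r)=\sup\Big\{\sum_s\theta_sB(\xi_s)\ :\ \sum_s\theta_sI(\xi_s)\le r\Big\}. \tag{1}$$

*The supremum is over finite families of priors $\xi_s$ and probability vectors $\theta$.*

The quantity $I(\xi)$ is the mutual information between $Y$ and the optimal decision $U$. Variation of $p$ that leaves $U$ unchanged is averaged out in $I$, but it can still contribute to $B$.

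The function $R$ is nonnegative, bounded, nondecreasing and concave. In particular, $R(tr)\ge tR(r)$ for $t\in[0,1]$. We also use the standard inequality

$$I(\xi)\le\sum_u\nu_u\,\mathrm{KL}(m_u\|m)\quad\text{for every law }m. \tag{2}$$

### 3.1 Motivating Example: One Constraint or Two

Consider a cheap decision 0 and an expensive decision 1, with loss $\ell_0$. Let $\delta\le1/4$ and $d=\delta/2$. The violation events below are disjoint, and all signs are fair coin flips.

First take one chance constraint. With probability $1-t$, let $(v_0,v_1)=(\delta+t,\delta)$, so that decision 1 is optimal. With probability $t$, let $(v_0,v_1)=(\delta,\delta\pm d)$, so that decision 0 is optimal. Both decisions have expected loss of order $t$. The two mean laws differ by $O(t)$, so (2) gives $I=O(t^3)$. Hence $R(r)\ge cr^{1/3}$ for small $r$.

Now add a second constraint, which decision 1 never violates and decision 0 violates with probability $v_0'$. Let

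$$(v_0,v_0',v_1)=\begin{cases}(\delta,\ \delta,\ \delta\pm d)&\text{with probability }2/3,\\ (\delta\pm d,\ \delta\mp d,\ \delta)&\text{with probability }1/3.\end{cases}$$

Decision 0 is optimal in the first case and decision 1 in the second. The mean laws coincide, so $I=0$. Each decision has expected loss $d/3$, and therefore $R(0)\ge\delta/6$. By Theorem 1 below, this error persists however small $\log N/n$ becomes.

The same prior applies to a program with one constraint and a random cost, if $v_0'-\delta$ is read as the expected cost of decision 0 minus that of decision 1.

## 4 Finite Dataset Guarantees

We first show that $R$ determines the minimax error. The remaining subsections compute $R$.

### 4.1 The Minimax Error

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) For all $n\ge1$ and $N\ge2$, we have $\mathsf M(n,N)\le R(\log N/n)$.*

*(ii) For every $r>0$, we have $\mathsf M(n,\lceil e^{rn}\rceil)\to R(r)$ as $n\to\infty$.*

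*(iii) If $\mathcal U$ is finite, then for every $\eta>0$ there is $C_\eta$ such that*

$$\mathsf M(n,N)\ge(1-\eta)\,R(\log N/n)\qquad\text{whenever }N\ge(2n)^{C_\eta}.$$

The method behind (i) keeps a weight on each rule. The first lemma provides one step of it.

**Lemma 1.** *Let $r,\zeta>0$, and let $\lambda\ge0$ be a supergradient of $R$ at $r$. For every $w\in\Delta^\circ_N$ and $u_1,\dots,u_N\in\mathcal U$, there are a finitely supported law $q$ on $\mathcal U$ and a continuous map $w':\mathcal Y\to\Delta_N^\circ$ such that*

$$\mathbb E_{a\sim q}\,\ell(a;u_j,p)-\lambda\,\mathbb E_{Y\sim p}\log\frac{w'_j(Y)}{w_j}<R(r)-\lambda r+\zeta \tag{3}$$

*for all $j\in[N]$ and $p\in A_{u_j}$. The pair $(q,w')$ can be chosen measurably in $(w,u_1,\dots,u_N)$.*

*Proof.* The set $\Omega=\{(j,p):p\in A_{u_j}\}$ is compact, and we may assume that it is nonempty. Average the left side of (3) over a law of $(J,p)$ on $\Omega$. The result is convex in $(q,w')$. It is affine and weakly continuous in the law, which ranges over a compact convex set. By Fan's minimax theorem [8], the infimum over $(q,w')$ and the maximum over laws can be exchanged.

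Fix a law of $(J,p)$, and let $\xi$ be the law of $(u_J,p)$. The infimum of the first term is $B(\xi)$. In the second term, let $w'(Y)$ approximate the posterior of $J$ given $Y$. To do so, mix the posterior with a small uniform component and approximate the result in $L^1$ by continuous maps with the same positive lower bound. The expected logarithm then approaches

$$I(J;Y)+\mathrm{KL}(\operatorname{law}(J)\,\|\,w)\ \ge\ I(u_J;Y)=I(\xi).$$

The infimum is therefore at most

$$B(\xi)-\lambda I(\xi)\le R(I(\xi))-\lambda I(\xi)\le R(r)-\lambda r.$$

This proves (3).

For measurability, enumerate a countable dense set of pairs $(q,w')$ and take the first that satisfies (3). Since $\mathcal A$ is closed, the maximum of the left side over $\Omega$ is upper semicontinuous in $(w,u_1,\dots,u_N)$. Hence this choice is Borel. □

The second lemma turns any family of priors into a class of rules that is equally hard.

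**Lemma 2.** *Let $(\xi_s,\theta_s)$ be a family as in (1), and suppose that $U$ takes at most $K$ values under each $\xi_s$. Put $\bar B=\sum_s\theta_sB(\xi_s)$, $\bar I=\sum_s\theta_sI(\xi_s)$ and $\bar\ell=\max\ell$. Let $\eta\in(0,1)$ and $T=\log(nK/\eta)$. If $n\bar I\le(1-\eta)\log N$, then*

$$\mathsf M(n,N)\ge\Big(1-\eta-\frac{4(2+T)}{\eta^2\log N}-N^{-\eta/4}\Big)\bar B-\bar\ell\sqrt K\,N^{-\eta/8}.$$

*Proof.* We write $\nu_{s,u}$, $m_{s,u}$ and $\bar m_s$ for the quantities that Definition 1 associates with $\xi_s$.

*The instance.* Let $X=(S,U_1,\dots,U_N,V)$. Here $S$ has law $\theta$, the $U_j$ are i.i.d. with law $\nu_S$ given $S$, and the label $V$ is independent and uniform on $[H]$. The rule $\pi_j$ returns the coordinate $U_j$.

Draw $J$ uniformly from $[N]$ and set $\pi^*=\pi_J$. For each of the finitely many points $x=(s,u_1,\dots,u_N,v)$, draw $p_x$ independently from the law of $p$ given $U=u_J$ under $\xi_s$. Every outcome is an instance, so it suffices to bound the Bayes error.

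The labels of the $n$ observations and of the new feature are distinct with probability at least $1-(n+1)^2/H$. Letting $H\to\infty$, we may work in the model in which each of these $n+1$ features receives a fresh draw of $p$. In that model, given $J$ and the features, the $Y^t$ are independent with laws $m_{S^t,U^t_J}$.

*The posterior is spread out.* Put

$$\Lambda_j=\prod_{t\in[n]}\frac{dm_{S^t,U_j^t}}{d\bar m_{S^t}}(Y^t),\qquad\bar\Lambda=\frac1N\sum_j\Lambda_j,\qquad \tau=N^{-\eta/4}.$$

The posterior probability of $j$ is $W_j=\Lambda_j/(N\bar\Lambda)$. If $W_J>\tau$, then $\bar\Lambda<\tau$ or $\Lambda_J>N^{1-\eta/2}$. The first event has probability at most $\tau$, because $\bar\Lambda$ is the density of the data with respect to a probability measure.

For the second event, $\log\Lambda_J$ is a sum of $n$ independent copies of a variable $\iota$ with $\mathbb E\iota=\bar I$ and $\mathbb Ee^{-\iota}\le1$. Since $\iota\le-\log\nu_{S,U_J}$, we have $P\{\iota>T\}\le Ke^{-T}=\eta/n$. For every real $y$,

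$$\min\{y,T\}^2\le(2+T)(e^{-y}-1+y).$$

Indeed, $e^{-y}-1+y$ is at least $y^2/2$ for $y\le0$. For $y\ge0$ it is increasing and at least $y^2/(2+y)$. Thus $\min\{\iota,T\}$ has mean at most $\bar I$ and second moment at most $(2+T)\bar I$. Chebyshev's inequality for the truncated sum gives

$$P\{W_J>\tau\}\le\eta+\frac{4(2+T)}{\eta^2\log N}+\tau. \tag{4}$$

*The loss at a new feature.* Let $L_s(a,u)=\mathbb E_{\xi_s}[\ell(a;u,p)\mid U=u]$ and $\mathcal J=\{j:W_j\le\tau\}$. Given the data and the new feature $(s,u_1,\dots,u_N,v)$, the expected loss of any decision $a$ is

$$\sum_jW_jL_s(a,u_j)\ \ge\ B(\xi_s)\sum_{j\in\mathcal J}W_j-\bar\ell\sum_u\Big|\sum_{j\in\mathcal J}W_j\big(\mathbb 1\{u_j=u\}-\nu_{s,u}\big)\Big|.$$

Given $s$, the new coordinates $u_j$ are i.i.d. and independent of the data. The sum over $u$ therefore has expectation at most $\sum_u\sqrt{\tau\nu_{s,u}}\le\sqrt{K\tau}$. Finally, $\mathbb E\sum_{j\in\mathcal J}W_j=P\{W_J\le\tau\}$, and (4) completes the proof. □

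*Proof of Theorem 1.* (i) Use Lemma 1 with $r=\log N/n$, and start from uniform weights $w^1$. At step $t$, apply the lemma to $w^t$ and $(\pi_j(X^t))_j$, and set $w^{t+1}=w'(Y^t)$. At a new feature $x$, the policy $\hat\pi$ picks $t$ uniformly from $[n]$. It then draws its decision from the law $q$ that the lemma assigns to $w^t$ and $(\pi_j(x))_j$.

Let $\pi^*=\pi_{j^*}$ and $D_t=-\log w^t_{j^*}\ge0$. Let $e_t$ be the expected loss when $t$ is picked. Since $X^t$ is independent of $w^t$, inequality (3) gives

$$e_t+\lambda\,\mathbb ED_{t+1}\le\lambda\,\mathbb ED_t+R(r)-\lambda r+\zeta.$$

Sum over $t$ and use $D_1=nr$. The error of $\hat\pi$ is at most $R(r)+\zeta$, and $\zeta$ is arbitrary.

(ii) The upper limit follows from (i) and the continuity of $R$ on $(0,\infty)$. For the lower limit, fix a family with $\bar I\le(1-\eta)r$ and $\bar B\ge(1-\eta)R(r)-\eta$. Apply Lemma 2, let $n\to\infty$, and then let $\eta\to0$.

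(iii) We may assume $R\not\equiv0$, so that $R(1)>0$. Apply Lemma 2 with $K=|\mathcal U|$ and take the supremum over families. This allows $\bar B$ to be replaced by $(1-\eta)R(\log N/n)$. If $N\ge(2n)^{C_\eta}$ with $C_\eta$ large, the factor in parentheses is at least $1-3\eta$. The additive term is then at most $\eta R(1)/n\le\eta R(\log N/n)$. Rescaling $\eta$ gives the claim. □

**Remark 1.** For finite $\mathcal U$, part (i) extends to infinite classes. Suppose that $\Pi$ has at most $\Gamma\ge2$ restrictions to any $n+1$ points. Insert the new feature at a uniformly random position among the observed ones, use the restrictions to these points as the rules, and run the method up to that position. The rules depend only on the features, so the same proof bounds the error by $R(\log\Gamma/(n+1))+\zeta$. For linear classifiers, trees and piecewise linear networks of fixed size, $\log\Gamma=O(\log n)$.

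**Remark 2.** For finite $\mathcal U$ and $\mathcal Y$, taking the closure in the definition of $\mathcal A$ does not affect the lower bounds. The feature space in Lemma 2 is finite, and an arbitrarily small change of each $p_x$ makes $\pi^*$ exactly optimal.

### 4.2 Rates of Convergence

**Assumption 2.** *(Polyhedral program) The sets $\mathcal U$ and $\mathcal Y$ are finite, and $\mathcal P$ is a polytope of probability vectors with positive entries. Each $A_u$ is a finite union of polytopes, on each of which every function $\ell(a;u,\cdot)$ is affine.*

The last condition holds for both losses of Section 2 whenever optimality is a Boolean combination of linear inequalities in $p$. This includes any number of chance, expectation and CVaR constraints, and objectives of the same kinds.

By Pinsker's inequality, (2), and the positivity of the probabilities,

$$\tfrac12\sum_u\nu_u\|m_u-\bar m\|^2\le I(\xi)\le C\sum_u\nu_u\|m_u-m\|^2\quad\text{for all }m\in\mathcal P. \tag{5}$$

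Define

$$\alpha_k=\frac{2^k-1}{2^{k+1}-1}\quad(k=0,1,2,\dots),\qquad\alpha_\infty=\frac12.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then either $R\equiv0$, or $R(r)\asymp r^\alpha$ on $(0,1]$ for some*

$$\alpha\in\{\alpha_0,\alpha_1,\alpha_2,\dots\}\cup\{1/2,\ 1\}.$$

*Moreover, $\alpha=0$ if and only if some prior has $I(\xi)=0$ and $B(\xi)>0$.*

*Proof.* Throughout, $u$ ranges over the decisions with $A_u\neq\emptyset$, and $a$ ranges over all decisions.

*Step 1: a finite-dimensional problem.* Let $\mathcal V_u$ be the set of vertices of the pieces of $A_u$. Splitting each $p$ among the vertices of a piece that contains it preserves all means and expected losses. We may therefore assume that the law $\mu_u$ of $p$ given $U=u$ is supported on $\mathcal V_u$.

Let $\Omega$ be the polytope of tuples $\omega=((\mu_u)_u,m)$ with $m\in\mathcal P$. Put $d_u(\omega)=\|m_u-m\|$ and $L_{au}(\omega)=\mathbb E_{\mu_u}\ell(a;u,p)$. Define

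$$\tilde R(r)=\max\Big\{\min_a\max_u\nu_uL_{au}(\omega):\ \omega\in\Omega,\ \ 0\le\nu_u\le1,\ \ \nu_ud_u(\omega)^2\le r\ \text{ for all }u\Big\}.$$

By (5), every prior satisfies $B(\xi)\le|\mathcal U|\,\tilde R(2I(\xi))$.

Conversely, take a feasible pair $(\nu,\omega)$ with $\nu\ne0$, and normalize $\nu$ to obtain a prior. In (1), give this prior the weight $\sum_u\nu_u/|\mathcal U|$, and give the remaining weight to a point mass. By (5), we obtain $R(Cr)\ge\tilde R(r)/|\mathcal U|$.

Since $R$ and $r\mapsto r^\alpha$ are concave, it suffices to prove the first claim for $\tilde R$.

*Step 2: monomial inequalities.* Cover $\Omega$ by finitely many simplices contained in it, on each of which all $d_u$ and $L_{au}$ are affine. On one simplex, let $z_i$ be the barycentric coordinates divided by their maximum. A nonnegative affine function is within constant factors of the largest $z_i$ among the vertices at which the function is positive.

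A *pattern* consists of a simplex, one of its vertices $i_0$, and, for every decision $a$, a pair $(u(a),i(a))$ such that $L_{a,u(a)}$ is positive at the vertex $i(a)$. If there is no pattern, then $\tilde R\equiv0$. Otherwise, consider for each pattern the system

$$\begin{aligned}&\nu_{u(a)}\,z_{i(a)}\ge\gamma&&\text{for all }a,\\&\nu_u\,z_i^2\le r&&\text{whenever }d_u\text{ is positive at vertex }i,\\&z_{i_0}=1,\quad 0\le\nu_u,z_i\le1.\end{aligned} \tag{6}$$

Up to constant factors in $r$ and in the value, $\tilde R(r)$ is the largest $\gamma$ for which one of these finitely many systems is solvable.

*Step 3: solving (6).* Let $r\le1$. The value $\gamma=r$ is attained by $\nu\equiv r$ and $z\equiv1$. So let $\gamma\ge r$, and put $s=r/\gamma\le1$.

Draw an arc $i(a)\to i$ whenever $d_{u(a)}$ is positive at vertex $i$. Taking each $\nu_u$ as small as the first line of (6) allows, we see that the system reduces to

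$$z_{i(a)}\ge\gamma\ \text{ for all }a,\qquad z_i^2\le sz_j\ \text{ for all arcs }j\to i,\qquad z_{i_0}=1,\qquad 0\le z_i\le1.$$

If an arc enters $i_0$, this forces $s=1$, and the value of the pattern is $r$.

Otherwise, let $k_i\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of directed walks that end at $i$. Induction along a walk gives

$$z_i\le s^{1-2^{-k_i}}.$$

These upper bounds themselves satisfy all arc constraints, because $k_i\ge k_j+1$ for an arc $j\to i$. They also give $z_{i_0}=1$. With $k=\max_ak_{i(a)}$, the system is therefore solvable exactly when $\gamma\le(r/\gamma)^{1-2^{-k}}$, that is, when $\gamma\le r^{\alpha_k}$. Maximizing over patterns proves the first claim.

*Step 4: the case $\alpha=0$.* A prior with $I=0<B$ gives $R(0)>0$. Conversely, suppose $R(r)\ge c$ for all $r>0$. Since $B$ is bounded, Markov's inequality in (1) yields priors with $I\to0$ and $B\ge c/2$. By Step 1 they can be taken on a fixed finite set. A limit point has $I=0$ and $B\ge c/2$. □

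The proof gives a finite procedure for computing $\alpha$. Combining it with Theorem 1 determines the required dataset size.

**Proposition 1.** *Under the assumptions of Theorem 2, let $\alpha>0$. For small $\gamma$ and $N\ge\gamma^{-C}$, the least $n$ with $\mathsf M(n,N)\le\gamma$ has order $\gamma^{-1/\alpha}\log N$.*

*Proof.* Sufficiency follows from Theorem 1(i). For necessity, use Theorem 1(iii) with $\eta=1/2$. If $C$ is large and $\gamma$ is small, its condition on $N$ holds for every $n\le\gamma^{-1/\alpha}\log N$. □

### 4.3 Optimality Results

In this section the loss is $\ell_{\rm opt}$. We assume that every law in $\mathcal P$ has an optimal decision, and we discard decisions that are never optimal.

**Definition 2.** *A mixture for $u$ is a finitely supported probability measure on $A_u$. A decision $a$ is safe at $m\in\mathcal P$ if every mixture with mean $m$, for any decision, is supported on $A_a$. The safe region $\mathcal Z_a$ is the set of $m$ at which $a$ is safe.*

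To interpret this, pool a group of features that share an optimal decision, and suppose that the pooled law is $m$. A safe decision belongs to $A$-optimal choices at every feature of the group, in the sense that $p_x\in A_a$ throughout, whatever the group is.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\ell=\ell_{\rm opt}$, and that no $A_a$ equals $\mathcal P$.*

*(i) If the safe regions cover $\mathcal P$ and are all closed, then $\alpha=1/2$.*

*(ii) If they cover $\mathcal P$ and one of them is not closed, then $\alpha=1/3$.*

*(iii) If they do not cover $\mathcal P$, then $\alpha=0$.*

*Proof.* Let $K_u=\operatorname{conv}A_u$. For $m\in K_u$, a point of $A_u$ is an atom of some mixture for $u$ with mean $m$ exactly when it lies in the smallest face of $K_u$ containing $m$. Cut $\mathcal P$ by the hyperplanes that describe $\mathcal P$ and the $K_u$. This gives finitely many relatively open convex cells. On each cell, the set of safe decisions and the set $\{u:m\in K_u\}$ are constant.

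For $m\in\mathcal P$, define a prior $\xi_m$ as follows. Let $U$ be uniform on $\{u:m\in K_u\}$. Given $U=u$, draw $p$ from a mixture $\mu_u^m$ for $u$ with mean $m$. Choose this mixture to charge the complement of $A_a$ for every $a$ for which that is possible; an average of finitely many mixtures does so. Then $I(\xi_m)=0$, and exactly the decisions that are unsafe at $m$ have positive expected loss. This proves (iii).

Assume from now on that the safe regions cover $\mathcal P$. If a finitely supported prior has $I=0$, all its means $m_u$ coincide, and a decision that is safe there has zero loss. By Theorem 2 and Step 1 of its proof, $R(r)\le Cr^{1/3}$.

*Lower bound in (i).* Choose $A_u$ maximal under inclusion. Since $\mathcal P$ is connected, some $m\in A_u$ is a limit of points outside $A_u$. We may take these points in a single set $A_{u'}$. Then $m\in A_u\cap A_{u'}$, and no $A_a$ contains $A_u\cup A_{u'}$.

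For each $a$, pick a point of $A_u\cup A_{u'}$ outside $A_a$. Let $U$ be uniform on $\{u,u'\}$. Set $p=m$ with probability $1-t$. Otherwise, draw $p$ uniformly from $m$ and the picked points that lie in $A_U$. This prior has $B\ge ct$ and, by (5), $I\le Ct^2$. Hence $R(r)\ge c\sqrt r$.

*Upper bound in (i).* For $m\in K_u$, let $\bar L_{au}(m)$ be the largest expected loss of $a$ under a mixture for $u$ with mean $m$. This is the value of a linear program with right-hand side $m$, so it is Lipschitz on $K_u$. It vanishes on $K_u\cap\mathcal Z_a$.

Being closed, $\mathcal Z_a$ is a finite union of polytopes $Q$. If $Q$ meets $K_u$, Hoffman's error bound [10] gives $\operatorname{dist}(m,K_u\cap Q)\le C\operatorname{dist}(m,Q)$ for $m\in K_u$. Otherwise, $\operatorname{dist}(m,Q)\ge c$ on $K_u$. In either case we conclude that

$$\bar L_{au}(m)\le C\operatorname{dist}(m,\mathcal Z_a).$$

Given a prior, choose $a$ safe at $\bar m$. By (5),

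$$B\le C\sum_u\nu_u\|m_u-\bar m\|\le C\sqrt I.$$

Hence $R(r)\le C\sqrt r$.

*Lower bound in (ii).* Let $m^0\notin\mathcal Z_a$ lie in the closure of a cell contained in $\mathcal Z_a$, and let $m^1$ lie in that cell. Then $m^t=(1-t)m^0+tm^1$ lies in the cell for all $t\in(0,1]$.

We claim that no decision $b$ is safe at both $m^0$ and $m^1$. Suppose that $b$ is, and let $\mu$ be any mixture with mean $m^0$. Both $\mu$ and the point mass at $m^1$ are supported on $A_b$. Their average is a mixture for $b$ with mean $m^{1/2}\in\mathcal Z_a$, so $\mu$ is supported on $A_a$. This makes $a$ safe at $m^0$, a contradiction.

Every $K_u$ that contains $m^1$ also contains $m^0$. We can therefore form a prior $\xi'$ from $\xi_{m^1}$ by replacing each $\mu_u^{m^1}$ with $(1-t)\mu_u^{m^0}+t\mu_u^{m^1}$. All conditional means of $\xi'$ equal $m^t$.

Let $\xi=(1-t)\xi'+t\xi_{m^0}$, with $t\le1/2$. Every decision is unsafe at $m^0$ or at $m^1$, so $B(\xi)\ge ct$. By (2) and convexity,

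$$I(\xi)\le t\,\mathrm{KL}(m^0\|m^t)\le Ct^3.$$

Hence $R(r)\ge cr^{1/3}$. □

**Remark 3.** If the sets $A_u$ are convex and any two meet in a common face, then $\mathcal Z_a=A_a$ and case (i) applies. The decisions can be obtained by minimizing an expected loss only when these sets form a power diagram [11], which is a stronger requirement. Thus even the square-root rate reaches beyond ERM.

The next result identifies the risk constraints that can be learned. Its separation argument parallels the characterization of shortfall risk in [21].

**Corollary 1.** *Consider a cheap decision that is feasible exactly when $p\in\mathcal C$, and an expensive decision that is always feasible. Suppose that $\mathcal C\ne\mathcal P$ is a nonempty finite union of polytopes of full dimension in $\mathcal P$. Then $\alpha>0$ if and only if $\mathcal C$ is the intersection of $\mathcal P$ with a half-space.*

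*Proof.* The two sets $A_u$ are $\mathcal C$ and the closure of $\mathcal P\setminus\mathcal C$, and both have full dimension. Suppose the relative interiors of their convex hulls meet at $m$. Then every point of $\mathcal P$ is an atom of a mixture with mean $m$, so no decision is safe at $m$. Otherwise, a hyperplane separates the two sets. Since they cover $\mathcal P$, they are its two sides. In that situation $\mathcal Z_a=A_a$. □

For example, let $G$ take the values $-2,-1,1$ under the cheap decision, and let $\delta\le1/4$. Its CVaR at tail level $\delta$ is nonpositive exactly when

$$2p(1)\le\delta\qquad\text{or}\qquad3p(1)+p(-1)\le2\delta.$$

The boundary of this set has a corner at $p(1)=p(-1)=\delta/2$. If $\mathcal P$ contains a neighborhood of that point, the CVaR-constrained program cannot be learned, although the chance-constrained program can.

### 4.4 Feasibility Results

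We return to (C-CCP), with finite $\mathcal U$ and $\mathcal Y$ and distinct costs. The constraint may be a joint one. We first compute the worst case over all such programs.

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and $\beta\ge0$. Let $R^*(r)$ be the supremum of $R(r)$ over these programs, with loss $\ell_\beta$ and any closed $\mathcal P$. Then, as $r\to0$,*

$$R^*(r)=(1+o(1))\,\big(6\,\sigma^2(\sigma^2+\beta)\,r\big)^{1/3}.$$

*Proof.* Put $\varrho=\sigma^2+\beta$. Let $\varphi(\kappa)=\mathrm{KL}(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\delta+\kappa))$. This function increases for $\kappa\ge0$, and $\varphi(\kappa)\sim\kappa^2/(2\sigma^2)$ as $\kappa\to0$. Number the decisions by increasing cost. If $(j,p)\in\mathcal A$, then $v_j(p)\le\delta$, and $v_i(p)\ge\delta$ for all $i<j$.

*Upper bound.* For a prior, put

$$T_i=\sum_{j\le i}\nu_j,\qquad v_{ji}=v_i(m_j),\qquad\kappa_i=v_i(\bar m)-\delta.$$

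Since $(v-\delta)_+\le(1-\delta)v$ on $[0,1]$, the expected loss of decision $i$ is at most

$$\sum_{j>i}\nu_j(v_{ji}-\delta)+\sum_{j<i}\nu_j\big((1-\delta)v_{ji}+\beta\big).$$

By Pinsker's inequality, replacing every $v_{ji}$ with $\delta+\kappa_i$ changes this expression by at most $\sqrt{I/2}$. With $B'=B-\sqrt{I/2}$, we obtain

$$B'\le(\kappa_i)_++\varrho\,T_{i-1}\qquad\text{for every }i.$$

Apply the data processing inequality to the event that decision $i$ violates the constraint. Since $v_{ii}\le\delta$, it gives $\mathrm{KL}(m_i\|\bar m)\ge\varphi((\kappa_i)_+)$. Therefore

$$I\ \ge\ \sum_i\nu_i\,\varphi\big((B'-\varrho T_{i-1})_+\big)\ \ge\ \int_0^1\varphi\big((B'-\varrho t)_+\big)\,dt.$$

As $I\to0$, this forces $B'_+\to0$, and the integral is then $(1+o(1))(B'_+)^3/(6\sigma^2\varrho)$. Also $B\le1+\beta$. Hence, for each $\eta>0$, every prior satisfies

$$B\le(1+\eta)(6\sigma^2\varrho I)^{1/3}+C'I,$$

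where $C'$ depends only on $\eta$, $\epsilon$ and $\beta$. The right side is concave and increasing in $I$, so it also bounds $R$.

*Lower bound.* Take $K+1$ decisions, $\mathcal Y=\{0,1\}^{K+1}$ and $G(i,y)=y_i$, and allow all laws. For small $\gamma$, set

$$\kappa_i=\gamma\Big(1-\frac{i-1}K\Big),\qquad\nu_i=\frac{\gamma}{\varrho K}\quad(i\le K),\qquad\nu_{K+1}=1-\frac\gamma\varrho.$$

Given $U=j$, let $p$ be a product of Bernoulli laws with parameters $v_i$. Take $v_i=\delta+\kappa_i$ for $i<j$, and $v_j=\delta$. For $i>j$, draw the $v_i$ independently from $\{0,1\}$ with means $\delta+\kappa_i$. Then $j$ is optimal under $p$.

The expected loss of decision $i$ is at least

$$(1-\gamma/\varrho)\kappa_i+\varrho T_{i-1}\ge(1-\gamma/\varrho)\gamma.$$

Each $m_j$ is a product law that differs from $\prod_i\mathrm{Ber}(\delta+\kappa_i)$ only in coordinate $j$. By (2),

$$I\le\sum_{j\le K}\nu_j\varphi(\kappa_j)=(1+o(1))\frac{\gamma^3}{2\sigma^2\varrho}\cdot\frac1{K^3}\sum_{l=1}^Kl^2.$$

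Let $\gamma\to0$ and then $K\to\infty$. □

Thus a single chance constraint with distinct costs never has exponent 0. Our last result shows that it can have every other exponent in Theorem 2.

**Theorem 5.** *Let $\epsilon\in(0,1)$ and $\alpha\in\{\alpha_1,\alpha_2,\dots\}\cup\{1/2,1\}$. There is a program (C-CCP) with distinct costs, feasible under every law in $\mathcal P$ and satisfying Assumption 2, for which the loss $\ell_0$ gives $R(r)\asymp r^\alpha$.*

*Proof.* We first realize arbitrary affine constraints as chance constraints. Let $h_a$, $a\in\mathcal U$, be affine functions on $[-1,1]^d$ that include the coordinate functions. Take $\mathcal Y=\{0,1\}^{\mathcal U}$ and $G(a,y)=y_a$, and let $p^\circ$ be the product of $\mathrm{Ber}(\delta)$ laws. For small $c_0>0$, put

$$p_z(y)=p^\circ(y)\Big(1+\frac{c_0}{\sigma^2}\sum_ah_a(z)(y_a-\delta)\Big).$$

The map $z\mapsto p_z$ is affine and injective, and its image $\mathcal P$ consists of positive laws. Moreover, $v_a(p_z)=\delta+c_0h_a(z)$. We may therefore work with $z$ and the loss $(h_a(z))_+$. Inequality (5) remains valid up to constants.

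For $\alpha=1/2$, take $d=1$ and the functions $z,\,-z$, listed by increasing cost. Choosing a decision by the sign of the mean gives $B\le C\sqrt I$. The prior $z=\pm t$ gives the reverse bound.

For $\alpha=1$, take $z,\ z-\frac12,\ -z$. These decisions are optimal on $[-1,0]$, $[0,\frac12]$ and $[\frac12,1]$. The second loses only on the third interval, and the third loses only on the first. Those two intervals are separated, so $B\le\min\{\nu_1,\nu_3\}\le CI$. No decision is feasible at both $-1$ and $1$, so $R\not\equiv0$.

Now let $k\ge1$ and $d=k+1$. Take decisions $u_1,\dots,u_{k+1},a_0,\dots,a_{k-1},b$, listed by increasing cost, with

$$h_{u_i}=z_i,\qquad h_{a_j}=-z_{j+2}-\sum_{i=1}^j(1-z_i),\qquad h_b=1-\sum_{i=1}^{k+1}(1-z_i).$$

The set $A_{u_i}$ is $Q_i=\{z:z_1,\dots,z_{i-1}\ge0,\ z_i\le0\}$, and $A_{a_0}$ is $Q_{k+2}=[0,1]^{k+1}$. No other decision is ever optimal. With the convention $z_0=1$, the losses satisfy the following bounds.

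- The loss of $a_j$ is at most $z_j$ on $Q_{j+1}$, at most $-z_{j+2}$ on $Q_{j+2}$, and zero on every other $Q_i$.
- The loss of $b$ is at most $\min_iz_i$ on $Q_{k+2}$, and zero on every other $Q_i$.

*Upper bound.* Consider a prior with weight $\nu_i$ and conditional mean $z^{(i)}$ on $Q_i$, and with overall mean $\bar z$. By (5), $\nu_i\|z^{(i)}-\bar z\|^2\le CI$. Hence $\nu_i\|z^{(i)}-\bar z\|\le e:=\sqrt{CI}$. If $B\le4e$, then $B\le CI^{\alpha_k}$, because $I$ is bounded. So assume $B>4e$.

Decision $b$ gives $B\le\nu_{k+2}\bar z_i+e$ for all $i$. Thus $\bar z_i\ge B/2>0$. Decision $a_j$ then gives

$$B\le\nu_{j+1}z^{(j+1)}_j-\nu_{j+2}z^{(j+2)}_{j+2}\le\nu_{j+1}\bar z_j+2e,$$

so $\nu_{j+1}\bar z_j\ge B/2$. Since $z_{j+1}^{(j+1)}\le0$, we also have $\nu_{j+1}\bar z_{j+1}^2\le CI$. Together these yield

$$\bar z_{j+1}^2\le C\,(I/B)\,\bar z_j,\qquad j=0,\dots,k-1.$$

Iterating gives $B/2\le\bar z_k\le C(I/B)^{1-2^{-k}}$. Therefore $B\le CI^{\alpha_k}$, and $R(r)\le Cr^{\alpha_k}$.

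*Lower bound.* For $0<s\le1/4$, put $t_j=s^{1-2^{-j}}$ for $0\le j\le k$. Set $t_{k+1}=1/2$ and $\gamma=t_k$. Let $V$ be uniform on $[0,1]$, and let $\chi_i=\mathbb 1\{V\le t_i\}$.

For $j=0,\dots,k-1$, give $Q_{j+1}$ the weight $\nu_{j+1}=\gamma/(2kt_j)$. On this set, take $z_i=\chi_i$ for $i\le j$, and $z_{j+1}=0$. Let the later coordinates be signs with means $t_i$, independent of each other and of $V$. Give $Q_{k+2}$ the remaining weight, which is at least $1/2$, and take $z=(\chi_1,\dots,\chi_{k+1})$ there.

On $Q_{k+2}$, all coordinates equal 1 with probability $\gamma$. Hence $b$ and every $u_i$ have expected loss at least $\gamma/2$. On $Q_{j+1}$, we have $h_{a_j}=1$ with probability at least $t_j/4$. Hence $a_j$ has expected loss at least $\gamma/(8k)$.

The conditional mean on $Q_{k+2}$ is $(t_1,\dots,t_{k+1})$. The mean on $Q_{j+1}$ differs from it only in coordinate $j+1$. Since $t_{j+1}^2=st_j$, inequality (5) gives

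$$I\le C\sum_{j<k}\nu_{j+1}t_{j+1}^2\le C\gamma s.$$

Thus $R(Cs^{2-2^{-k}})\ge cs^{1-2^{-k}}$, and so $R(r)\ge cr^{\alpha_k}$. □

**Remark 4.** By Proposition 1, the programs above need of order $\gamma^{-2-1/(2^k-1)}\log N$ data points to reach mean infeasibility $\gamma$. The integer $k$ counts nested rare regimes. Each regime rules out one fallback decision, and the distance at which it can hide determines how rare the next one can be.

## 5 Conclusions

When a class of decision rules contains an optimal policy, the data requirement of a contextual stochastic program is given by the single function $R$. No assumption is needed on how the distribution varies with the features. For polyhedral programs, the possible rates form an explicit discrete list, and one chance constraint already produces every positive exponent in it. Programs with one chance constraint and distinct deterministic costs can always be learned in this sense, while several of their closest relatives cannot.

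These results are statistical. The method keeps one weight per rule and solves a convex problem for each observation, so it is not efficient for large classes. The lower bounds concern the hardest class of a given size, and particular classes may be easier. Efficient methods for structured classes, and the possible rates for continuous decision sets, remain open.
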